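\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof for Distributed Queuing in Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Sharma and Busch (FOMC 2013) that $k$ requests can be arranged in a distributed queue in $O\bigl(n+\frac{nk}{\min\{\alpha,T\}}\bigr)$ rounds, with $O(\log n)$-bit messages, in an $n$-node $T$-interval connected network. Here $\alpha$ is the concurrency level, the nodes know $n$ and $T$, each node has at most one active request at a time, and rounds without an active request are not counted. We give a short, self-contained proof that uses one algorithm for all $T\ge1$ and all arrival times. The pipelining induction behind the original proof is replaced by one inequality: two nodes joined by a stable edge wait for a request equally often, up to one round. We also show that not knowing $T$ adds only $O(n\log k)$ to the bound.
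\end{abstract}

\section{Introduction}

Nodes that share a mobile object, such as a lock or a writable file, must decide in which order to pass it around. A distributed queue records this decision by linking each request to the next. In a static network the queue can be maintained along a fixed spanning tree \cite{Raymond,DH}. No such tree is available in the model of Kuhn, Lynch, and Oshman \cite{KLO}, where an adversary picks the links in every round. The only guarantee there is \emph{$T$-interval connectivity}: any $T$ consecutive rounds have a connected spanning subgraph in common.

Sharma and Busch \cite{SB} showed how to build a queue in this model. Their main theorem \cite[Theorem 5.5]{SB} states that $k\le n$ requests, issued by distinct nodes at arbitrary times, can be enqueued in
\begin{equation}\label{eq:main}
O\Bigl(n+\frac{nk}{\min\{\alpha,T\}}\Bigr)
\end{equation}
rounds with $O(\log n)$-bit messages, when $n$ and $T$ are known. The execution is divided into cycles of $O(n)$ rounds, and $\alpha\ge1$ is the least number of active requests at the start of a cycle. Our purpose is to give a simpler proof of this theorem.

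\paragraph{Contributions:}
Suppose that $n$ and $T$ are known and that a node has at most one active request at a time. We prove that one deterministic algorithm with $O(\log n)$-bit messages has the following properties for every $T\ge1$.
\begin{itemize}
\item Each request is enqueued exactly once. If $\beta$ requests are active at some time, all of them are enqueued within $O(n+n\beta/T)$ rounds, even if new requests arrive forever (Lemma~\ref{lem:queue}).
\item In an execution with $k$ requests, the number of rounds with an active request is bounded by \eqref{eq:main} (Theorem~\ref{thm:main}).
\end{itemize}
The bounds of \cite{SB} for $T=1$, for sequential executions, and for concurrent executions are special cases.

The difficulty lies in showing that $\Theta(\min\{T,n\})$ requests can be spread to all nodes together in $O(n)$ rounds, although they compete for the same messages. The proof in \cite{SB} takes from \cite{KLO} the following invariant: after round $r$, a node at distance $d\le r$ from the holders of a token $q$ has sent either $q$ or at least $r-d$ smaller tokens. This invariant is proved by induction on the rounds, with a case analysis of the states of a node and of its neighbor.

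We count instead the rounds in which a node \emph{waits}, meaning that it lacks $q$ and has nothing smaller to send. A waiting node has repeated every smaller token that its neighbor has sent. It has therefore been at least as busy as that neighbor, and so it has waited no more often. This comparison, made at a single moment for each edge, replaces the induction and its cases.

We also let the nodes forget all received requests after each cycle. No stale copies remain, so the separate algorithm of \cite{SB} for $T=1$ and its cancelation phase are not needed. Requests that arrive in the middle of a cycle need no attention, and the nodes never need to know $\alpha$ or $k$.

The proof of the main theorem consists of Lemmas~\ref{lem:batch} and~\ref{lem:queue} and a count of cycles. It uses no outside result. As a supplement, we show that if only $n$ is known, then $O\bigl(n\log k+\frac{nk}{\min\{\alpha,T\}}\bigr)$ rounds suffice. The corresponding bound in \cite{SB} is $O\bigl(\min\bigl\{nk,\;n\log k+\frac{nk\log k}{\min\{\alpha,T\}}\bigr\}\bigr)$.

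\paragraph{Related Work:}
Queuing in static networks was studied by Raymond \cite{Raymond} and by Demmer and Herlihy \cite{DH}. Ghodselahi and Kuhn \cite{GK} analyze the resulting Arrow protocol for requests that arrive over time. Pipelined flooding of many messages in a static network goes back to Topkis \cite{Topkis}. For $T$-interval connected networks, Kuhn, Lynch, and Oshman \cite{KLO} disseminate $k$ tokens in $O(n+nk/T)$ rounds, and Haeupler and Kuhn \cite{HKuhn} give lower bounds for token-forwarding algorithms.

The closest works are \cite{KLO} and \cite{SB}, and our algorithm is a pared-down form of \cite[Algorithm 2]{SB}. The forwarding rule, its restart in every period, and the count of newly informed nodes per period come from \cite{KLO}. So do the ideas of doubling a guess and of checking agreement by flooding a failure signal. Giving priority to old requests and enqueuing a commonly known batch in each cycle come from \cite{SB}. Our main contribution is the analysis by waiting rounds, of which we know no earlier appearance.

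\paragraph{Outline of Paper:}
Section~\ref{sec:prelim} fixes the model and the problem. Section~\ref{sec:main} contains the algorithm and the proof of the main theorem. Section~\ref{sec:unknown} treats unknown $T$, and Section~\ref{sec:discussion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Dynamic Network Model}

There is a fixed set $V$ of $n\ge2$ nodes. They have unique identifiers (UIDs) of $O(\log n)$ bits, share a clock, and know $n$. Round $r$ lasts from time $r-1$ to time $r$. At its start, each node may choose one message of $O(\log n)$ bits. An adversary who sees these messages then chooses a set $E(r)$ of undirected edges, and each message is delivered to all neighbors of its sender. The network is \emph{$T$-interval connected}, for an integer $T\ge1$, if the graph
\[
\bigl(V,\;E(r)\cap E(r+1)\cap\dots\cap E(r+T-1)\bigr)
\]
is connected for every $r$. The nodes know $T$, except in Section~\ref{sec:unknown}.

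\subsection{Distributed Queuing Problem}

The queue initially has one entry, which belongs to a node called the \emph{head}. Nodes issue requests at arbitrary integer times, and the node that issues a request is its \emph{owner}. To \emph{enqueue} an issued request is to place it behind the last entry of the queue. The owners of the two entries then record each other as predecessor and successor. Every request must be enqueued exactly once.

A request is \emph{active} from its issue until it is enqueued, and its \emph{age} is the time elapsed since its issue. Each node has at most one active request at a time. This covers the setting of \cite{SB}, in which $k\le n$ nodes issue one request each, and it also allows infinite executions. An execution is \emph{sequential} if no two requests are active together, and \emph{concurrent} if all requests are issued at the same time. A \emph{dynamic} execution has no restriction on the issue times.

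The \emph{round complexity} is the number of rounds that start with an active request. Our algorithms run in \emph{cycles} of $O(n)$ rounds. A cycle is \emph{nonempty} if it starts with an active request. The \emph{concurrency level} $\alpha$ is the least number of active requests at the start of a nonempty cycle, so $1\le\alpha\le n$. In \cite{SB} every cycle is assumed to be nonempty until all requests are served. Under that assumption, the round complexity of our algorithms is their total running time.

\section{Queuing in Interval Connected Graphs}\label{sec:main}

Let $b=\lceil\min\{T,n\}/2\rceil$. A cycle of Algorithm~\ref{alg} consists of $\lceil n/b\rceil$ \emph{periods} of $2b-1$ rounds. Since $2b-1\le\min\{T,n\}$, a period has at most $T$ rounds, and a cycle has between $n$ and $3n$ rounds.

At the start of a cycle, the owner $u$ of each active request gives it the \emph{key} $(-a,\mathrm{UID}_u)$, where $a$ is its age at that moment. Keys are compared lexicographically, so older requests have smaller keys. The \emph{batch} of the cycle consists of the $b$ smallest of these keys, or all of them if there are fewer than $b$. A node $u$ keeps the set $A_u$ of keys it \emph{knows} in the current cycle and the set $S_u$ of keys it has broadcast in the current period.

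\begin{algorithm}[ht]
\DontPrintSemicolon
\ForEach{cycle}{
  $A_u\leftarrow\{(-a,\mathrm{UID}_u)\}$ if $u$ has an active request of age $a$, and $A_u\leftarrow\emptyset$ otherwise\;
  \For{$\lceil n/b\rceil$ periods}{
    $S_u\leftarrow\emptyset$\;
    \For{$2b-1$ rounds}{
      \lIf{$A_u\ne S_u$}{broadcast $\min(A_u\setminus S_u)$ and add it to $S_u$}
      add the received keys to $A_u$\;
    }
  }
  append to $Q_u$ the UIDs in the $\min\{b,|A_u|\}$ smallest keys of $A_u$, in key order\;
}
\caption{Queuing by batches, code for node $u$}\label{alg}
\end{algorithm}

The list $Q_u$ is the local copy of the queue, from which $u$ reads its predecessors and successors. It begins with the UID of the head, which is flooded alongside the keys in the first cycle. Because the graph of each round is connected, this UID reaches a new node in every round until all have it. All nodes thus know it before anything is appended.

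\subsection{Analysis}

\paragraph{Progress and Correctness:}
We first show that the nodes agree on the batch.

\begin{lemma}\label{lem:batch}
If $2b-1\le T$, then at the end of a cycle every node knows every key of the batch.
\end{lemma}

\begin{proof}
Fix a key $q$ of the batch and call the keys less than $q$ \emph{small}. There are at most $b-1$ small keys. Fix a period. Let $H$ be a connected spanning subgraph that is present throughout the period, and let $K\ne\emptyset$ be the set of nodes that know $q$ at its start. All rounds and broadcasts below belong to this period.

A node \emph{waits} in a round if it begins the round without knowing $q$ and broadcasts no small key in it. Let $w(v)$ be the number of rounds in which $v$ waits. The forwarding rule gives:
\begin{quote}
$(*)$ As long as a node does not broadcast $q$, it spends each round either waiting or broadcasting a small key that it has not broadcast before.
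\end{quote}
We claim that
\begin{equation}\label{eq:edge}
w(v)\le w(u)+1\qquad\text{for every edge }\{u,v\}\text{ of }H.
\end{equation}
Assume $w(v)>0$, and let $t$ be the last round in which $v$ waits. Neither $u$ nor $v$ broadcast $q$ before round $t$, since $v$ still does not know it. Each small key that $u$ broadcast before round $t$ reached $v$. Node $v$ also broadcast that key before round $t$, since otherwise it would have a small key to send in round $t$. So by $(*)$, $v$ waited at most as often as $u$ before round $t$. This proves \eqref{eq:edge}.

Now $w=0$ on $K$. By \eqref{eq:edge}, a node within distance $b-1$ of $K$ in $H$ waits in at most $b-1$ rounds. It broadcasts small keys in at most $b-1$ rounds. The period has $2b-1$ rounds, so by $(*)$ the node broadcasts $q$. Hence all nodes within distance $b$ of $K$ know $q$ when the period ends. As $H$ is connected, there are at least $\min\{n,|K|+b\}$ such nodes. After $\lceil n/b\rceil$ periods, every node therefore knows $q$.
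\end{proof}

\begin{lemma}\label{lem:queue}
In every finite or infinite execution, Algorithm~\ref{alg} enqueues each request exactly once and uses $O(\log n)$-bit messages. If $\beta$ requests are active at some time, then all of them are enqueued within the next $3n(1+\lceil\beta/b\rceil)=O(n+n\beta/T)$ rounds.
\end{lemma}

\begin{proof}
The sets $A_u$ contain only keys of the current cycle. By Lemma~\ref{lem:batch}, every node appends exactly the batch, so all copies of the queue agree. An enqueued request never receives a key again, so it is not enqueued twice.

The $\beta$ given requests have priority over all requests issued later. A new cycle starts within $3n$ rounds, and from then on each cycle enqueues $b$ of them or all that remain. This gives the bound $3n(1+\lceil\beta/b\rceil)$, which is $O(n+n\beta/T)$ because $\beta\le n$ and $b\ge\min\{T,n\}/2$. In particular, every request is enqueued by the age of $3n(n+1)$, so a key has $O(\log n)$ bits.
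\end{proof}

\paragraph{Complexity in Sequential and Concurrent Executions:}
These two cases, including the matching lower bound of \cite{SB} for the first, now take a few lines.

\begin{corollary}
For $k$ requests, Algorithm~\ref{alg} has round complexity $O(nk)$ in sequential executions and $O(n+nk/T)$ in concurrent executions. For $k\le n$ and every $T$, the sequential bound is asymptotically optimal in the worst case.
\end{corollary}

\begin{proof}
For the upper bounds, apply Lemma~\ref{lem:queue} $k$ times with $\beta=1$, or once with $\beta=k$.

For the lower bound, take a static path $v_1,\dots,v_n$ with head $v_n$, and let $m=\lceil n/2\rceil$. Let $v_1,v_{m+1},v_2,v_{m+2},\dots$ issue requests sequentially. Each owner is at distance at least $m-1$ from its predecessor. Until $m-1$ rounds have passed, the predecessor cannot distinguish the execution from one in which the request has not yet been issued. So each request stays active for at least $m-1$ rounds.
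\end{proof}

\paragraph{Complexity in Dynamic Executions:}
The main theorem follows by counting cycles.

\begin{theorem}\label{thm:main}
Consider a $T$-interval connected network whose nodes know $n$ and $T$. Let $k$ requests be issued at arbitrary times, with at most one active request per node. Algorithm~\ref{alg} enqueues each request exactly once, uses $O(\log n)$-bit messages, and has round complexity at most
\[
\frac{12\,nk}{\min\{\alpha,T\}}=O\Bigl(n+\frac{nk}{\min\{\alpha,T\}}\Bigr).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:queue}, only the round complexity remains. Each nonempty cycle enqueues its batch, which has at least $\min\{\alpha,b\}\ge\min\{\alpha,T\}/2$ members because $\alpha\le n$. So there are at most $2k/\min\{\alpha,T\}$ nonempty cycles. A request issued during an empty cycle is still active when the next cycle starts. Hence every counted round lies in a nonempty cycle or in the cycle just before one. These two cycles have at most $6n$ rounds together.
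\end{proof}

\section{Queuing in Graphs of Unknown Stability}\label{sec:unknown}

This section is not needed for the main theorem. Suppose that the nodes know $n$ but not $T$. They run Algorithm~\ref{alg} with a common variable $b$, initially $1$, and perform a test before the last line of each cycle.

For the test, each node lists its $b$ smallest keys in order, padded with blanks if necessary. It broadcasts the $j$th entry in the $j$th of $b$ extra rounds, and raises an alarm if it receives a different entry in that round. Alarms are then flooded for $n-1$ rounds. If there is an alarm, the nodes enqueue nothing and halve $b$. Otherwise the cycle \emph{succeeds}: the nodes enqueue the listed requests, and they double $b$ if the list has no blank.

\begin{theorem}
Consider a $T$-interval connected network whose nodes know $n$. For $k\ge1$ requests issued at arbitrary times, with at most one active request per node, the modified algorithm enqueues each request exactly once, uses $O(\log n)$-bit messages, and has round complexity $O\bigl(n\log k+\frac{nk}{\min\{\alpha,T\}}\bigr)$.
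\end{theorem}

\begin{proof}
If two lists differ in position $j$, then the connected graph of the $j$th extra round has an edge whose ends send different entries. So either all lists agree or all nodes hear an alarm. Each key of the batch is on its owner's list, so a common list is the batch. Thus the copies of the queue agree and no request is enqueued twice. Doubling requires $b$ active requests, so $b\le2n$ always holds and a cycle has $O(n)$ rounds.

Let $b^*>T/4$ be the largest power of two with $2b^*-1\le T$. By Lemma~\ref{lem:batch}, every cycle with $b\le b^*$ succeeds. Hence each value below $b^*$ is doubled at most once, and only if it is at most $k$. At most $1+\log_2k$ cycles make such a doubling. Every other successful nonempty cycle has $b\ge b^*$ or enqueues all requests that were active at its start. In both cases it enqueues at least $\min\{\alpha,b^*\}$ requests. There are no more failures than doublings, and each doubling occurs in a successful nonempty cycle. So there are $O(\log k+k/\min\{\alpha,T\})$ nonempty cycles. All requests are therefore enqueued, and the rounds are counted as in Theorem~\ref{thm:main}.

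Finally, a request takes part in at most $n$ successful cycles, since each of them enqueues the request of highest priority. As $1\le b\le2n$, it takes part in at most $n+\log_2(2n)$ failed cycles. Ages are thus $O(n^2)$, and keys have $O(\log n)$ bits.
\end{proof}

\section{Discussion}\label{sec:discussion}

The queuing bounds of Sharma and Busch follow from the edge inequality \eqref{eq:edge} and a count of batches. The parameter $\alpha$ depends on the algorithm as well as on the issue times, both here and in \cite{SB}, but Lemma~\ref{lem:queue} does not involve it. That lemma shows that Algorithm~\ref{alg} finishes within $O(n+nk/T)$ rounds of the last issue time. It therefore finishes at most that many rounds later than any other algorithm given the same issue times.

We have not shown that the dependence on $T$ is optimal for concurrent executions. Our algorithm tells every node the whole queue, while the problem only asks each owner to learn its predecessor and successor. It would be interesting to know whether this weaker requirement allows a faster algorithm.

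\begin{thebibliography}{9}

\bibitem{DH}
M.~J. Demmer and M.~Herlihy.
The Arrow distributed directory protocol.
In \emph{Proc. DISC}, 1998.

\bibitem{GK}
A.~Ghodselahi and F.~Kuhn.
Dynamic analysis of the Arrow distributed directory protocol in general networks.
arXiv:1705.07327, 2017.

\bibitem{HKuhn}
B.~Haeupler and F.~Kuhn.
Lower bounds on information dissemination in dynamic networks.
In \emph{Proc. DISC}, 2012. arXiv:1208.6051.

\bibitem{KLO}
F.~Kuhn, N.~Lynch, and R.~Oshman.
Distributed computation in dynamic networks.
In \emph{Proc. STOC}, pages 513--522, 2010.

\bibitem{Raymond}
K.~Raymond.
A tree-based algorithm for distributed mutual exclusion.
\emph{ACM Transactions on Computer Systems}, 7(1):61--77, 1989.

\bibitem{SB}
G.~Sharma and C.~Busch.
Distributed queuing in dynamic networks.
In \emph{Proc. FOMC}, 2013. arXiv:1310.4906.

\bibitem{Topkis}
D.~M. Topkis.
Concurrent broadcast for information dissemination.
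\emph{IEEE Transactions on Software Engineering}, SE-11(10):1107--1112, 1985.

\end{thebibliography}
\end{document}
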